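# NORM CONVERGENCE OF BREGMAN PROJECTIONS FOR FIRST KIND INTEGRAL EQUATIONS: THE THRESHOLD $p=2$

Claude

*Autonomous unpublished manuscript*

We study Bregman projections onto the hyperplanes of a consistent, possibly uncountable, system of linear equations. The projections are either sampled at random or averaged in the dual space. In $L^p[0,1]$, with the Bregman distance of $\|\cdot\|_p^p$, we prove that these methods converge in norm (almost surely, in the random case) for all starting points and all consistent Fredholm equations with continuous kernel and nowhere vanishing data if and only if $p\le 2$. For consistent Volterra equations with smooth kernel, the random method always converges in norm only when $p=2$. Truncating the step restores norm convergence for all consistent systems in separable Lebesgue and Sobolev spaces with $1<p<\infty$.

## 1. INTRODUCTION

We consider the *linear stochastic feasibility problem*. Let $(\Omega,\mathcal A,\mu)$ be a probability space and $X$ a real Banach space. Let $\omega\mapsto a_\omega\in X^*$ and $\omega\mapsto b_\omega\in\mathbb R$ be measurable, with $a_\omega\neq0$ a.e. The problem is to find $x\in X$ such that
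$$\langle a_\omega,x\rangle=b_\omega\quad\text{a.e.}\tag{1}$$
Our standing assumptions are:

(A1) $X$ is separable and smooth, and its modulus of convexity satisfies $\delta_X(\varepsilon)\ge c\varepsilon^P$ for some $c>0$ and $P\ge2$;

(A2) the solution set $Z$ of (1) is nonempty.

Separable spaces $L^p$ and $W^{m,p}$, $1<p<\infty$, satisfy (A1) with $P=\max(p,2)$, and we always use this value for them. The main example of (1) is the first kind equation
$$\int_0^1K(\omega,t)x(t)\,dt=b(\omega),\qquad\omega\in[0,1].\tag{2}$$

Fix $r\in(1,P]$ and put $f=\frac1r\|\cdot\|^r$ and $J=f'$. The inverse $J^*$ of $J$ is the derivative of $f^*=\frac1{r'}\|\cdot\|_*^{r'}$, where $1/r+1/r'=1$. The Bregman distance is
$$D_f(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle .$$
Normalize the equations so that $\|a_\omega\|_*=1$, and let $\rho(\omega,x)=\langle a_\omega,x\rangle-b_\omega$. The Bregman projection of $x$ onto the $\omega$-th hyperplane is $J^*(Jx+s\,a_\omega)$, where the *exact step* $s=s(\omega,x)$ is the unique root of
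$$\langle a_\omega,J^*(Jx+s\,a_\omega)\rangle=b_\omega .\tag{3}$$
The *truncated step* has the sign of $s$ and the modulus $\min(|s|,|\rho|^{P-1})$. With $\hat s$ denoting one of these two steps, we study the iteration
$$Jx^{k+1}=Jx^k+\int_\Omega\hat s(\omega,x^k)\,a_\omega\,d\mu_k(\omega).\tag{4}$$
In the *averaged method*, $\mu_k=\mu$. In the *random method*, $\mu_k$ is the point mass at $\omega_k$, where $\omega_0,\omega_1,\dots$ are independent with law $\mu$. The words "almost surely" can be ignored for the averaged method.

Our starting point is the outer Bregman projection method of Butnariu and Resmerita [4], studied further in [3]. Applied to the constraints $|\rho(\omega,x)|\le0$, it averages the same exact projections in $X$. The random method with exact steps is what it becomes when the average is replaced by one sample. The averaged method takes the average in $X^*$, in the manner of [5].

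First kind Fredholm and Volterra equations in Lebesgue and Sobolev spaces are the announced applications of [4]. However, the theorem proved there gives only weak accumulation at solutions and convergence in mean of the constraint violations. It also requires a solution $z$ for which $D_f(z,\cdot)$ is convex, and in $\ell^p$ with $r=p>2$ this forces $z=0$ [4, Section 3.5]. For an ill-posed equation, a small residual says little about the error. We therefore ask whether Bregman projections onto the individual equations approximate a solution *in norm*.

For $X=L^p[0,1]$, $r=p$, and consistent equations (2), Theorem 4.1 gives the following answer.

| Step | Equations | Methods | Norm convergence always holds |
|---|---|---|---|
| exact | Fredholm, $K$ continuous, $b$ without zeros | both | if and only if $p\le2$ |
| exact | Volterra, $K\in C^\infty$ | random | if and only if $p=2$ |
| truncated | all with rows in $(L^p)^*$ | both | for every $p\in(1,\infty)$ |

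In the positive cases the limit is the Bregman projection of $x^0$ onto $Z$, and no convexity of $D_f(z,\cdot)$ is needed. In the negative cases we construct an equation and a starting point for which norm convergence fails with probability one.

In Hilbert spaces with $r=2$ the iteration is affine. For expected and random projections in that setting see [2] and [7]. Random Bregman projections in finite dimensions are treated in [14] and, for arbitrary families of sets, in [12]. In Banach spaces, alternating Bregman projections onto two subspaces with closed sum converge in norm (see [1]). So do the Landweber method [15] and its stochastic versions for finitely many operator equations [9], [10]. Our result on truncated steps is a counterpart of these last theorems for an arbitrary sampling law. As far as we know, the behavior of exact projections for (2) with $p\ne2$ had not been determined.

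The threshold has a geometric explanation. The exact step is roughly the residual divided by the curvature of $f^*$ in the direction $a_\omega$. For $p\le2$ this curvature is bounded above, and the radial convexity of $f^*$ bounds it below when the hyperplane is far from the origin. For $p>2$ it blows up where $x$ is small. Two tiny coordinates can then act as a switch which turns an equation off for a long time.

## 2. CONVERGENCE ANALYSIS

**2.1.** Fix $x^0\in X$, and let $z$ be the minimizer of $D_f(\cdot,x^0)$ on the closed affine set $Z$. For $x^0=0$ this is the solution of minimal norm. Recall that the rows $a_\omega$ are normalized.

**Theorem.** *Assume (A1), (A2) and $1<r\le P$. The following statements hold for the random method and for the averaged method.*

*(I) With truncated steps, $\|x^k-z\|\to0$ almost surely.*

*(II) With exact steps, $\|x^k-z\|\to0$ almost surely, provided that $P=2$ and one of the following conditions holds:*

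*(N1) There is $\beta>0$ such that $|b_\omega|\ge\beta$ a.e., that is, the hyperplanes stay away from the origin.*

*(N2) $X=L^p$ with $1<p\le2$, and almost all rows lie in a compact set $\mathcal K\subset X^*$ such that the pointwise product $ax$ is a nonzero element of $L^1$ whenever $a\in\mathcal K$ and $x\in Z$.*

The proof occupies the next four lemmas. The letters $c,C$ denote positive constants which may change from line to line.

**2.2.** Since $D_f(z,x)\ge\|x\|^r/r'-\|x\|^{r-1}\|z\|$, the set
$$E=\{x\in X: D_f(z,x)\le D_f(z,x^0)\}$$
is bounded. Xu and Roach [16] proved that, in a uniformly convex space,
$$\langle Jx-Jy,x-y\rangle\ge cM^r\delta_X\big(\|x-y\|/(2M)\big),\qquad M=\max(\|x\|,\|y\|)>0.$$
Because $r\le P$, it follows that there is $c_0\in(0,1]$ such that
$$\langle Jx-Jy,x-y\rangle\ge c_0\|x-y\|^P\tag{5}$$
on a ball containing $E$. Integration along a segment gives $D_f(z,x)\ge c\|x-z\|^P$ on $E$.

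**Lemma.** *For almost all $\omega$, all $x\in E$ and either choice of $\hat s$, we have $|s(\omega,x)|\le C$ and*
$$D_f\big(z,J^*(Jx+\hat s\,a_\omega)\big)\le D_f(z,x)-c\,|\rho(\omega,x)|^P.\tag{6}$$

**Proof.** Take $\omega$ with $\langle a_\omega,z\rangle=b_\omega$ and drop it from the notation. Put
$$x(\tau)=J^*(Jx+\tau a),\qquad\phi(\tau)=f^*(Jx+\tau a)-\tau b .$$
The function $\phi$ is strictly convex and coercive, and $\phi'(\tau)=\langle a,x(\tau)\rangle-b$. Thus $\phi'(0)=\rho$ and $s$ is the minimizer of $\phi$. The identity
$$D_f(z,J^*\xi)=f(z)+f^*(\xi)-\langle\xi,z\rangle\tag{7}$$
shows that $D_f(z,x(\tau))-D_f(z,x)=\phi(\tau)-\phi(0)$. Hence $x(\tau)\in E$ for $\tau$ between $0$ and $s$. In particular, $|s|=\|Jx(s)-Jx\|_*\le C$. For such $\tau$, (5) gives
$$|\tau|\ge c_0\|x(\tau)-x\|^{P-1}\ge c_0|\phi'(\tau)-\rho|^{P-1}.\tag{8}$$
Taking $\tau=s$, we see that both steps satisfy $|\hat s|\ge c_0|\rho|^{P-1}$. By (8) again, $|\phi'(\tau)|\ge|\rho|/2$ as long as $|\tau|\le c_0(|\rho|/2)^{P-1}$. Since $\phi$ decreases as $\tau$ moves from $0$ to $s$, (6) follows. □

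**2.3.** The steps are measurable, because $s<\tau$ is equivalent to $\phi'(\tau)>0$. Put
$$R_k=\|\rho(\cdot,x^k)\|_{L^P(\mu)}.$$

**Lemma.** *For both methods and both steps, $\mathbb E\sum_kR_k^P<\infty$. Almost surely, the iterates are well defined, $D_f(z,x^k)$ is nonincreasing, and every weak accumulation point of $\{x^k\}$ lies in $Z$.*

**Proof.** If $x^k\in E$, the integrand in (4) is bounded. The right side of (7) is convex in $\xi$, so Jensen's inequality and (6) give
$$D_f(z,x^{k+1})\le D_f(z,x^k)-c\int_\Omega|\rho(\omega,x^k)|^P\,d\mu_k(\omega).$$
In particular $x^{k+1}\in E$. Taking expectations and summing proves the first assertion, so $R_k\to0$ almost surely. The function $x\mapsto\|\rho(\cdot,x)\|_{L^P(\mu)}$ is convex and continuous, hence weakly lower semicontinuous. This proves the last assertion. □

**2.4.** An upper bound on the steps is enough for norm convergence. We use the device of comparing with iterates of smallest residual, which comes from the analysis of the Landweber method in [6]. To apply it here, we first split off a convergent martingale.

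**Lemma.** *Suppose that, almost surely, there is a finite $L$, possibly random, such that for all large $k$*
$$|\hat s(\omega,x^k)|\le L\,|\rho(\omega,x^k)|^{P-1}\quad\text{for $\mu$-almost all }\omega.\tag{9}$$
*Then $\|x^k-z\|\to0$ almost surely.*

**Proof.** Write
$$Jx^{k+1}-Jx^k=\int_\Omega\hat s(\omega,x^k)a_\omega\,d\mu(\omega)+d_k .$$
The $d_k$ are martingale differences, and they vanish for the averaged method. Let $P'=P/(P-1)$. By (A1), the separable space $X^*$ has modulus of smoothness of power type $P'$. Therefore all $X^*$-valued martingale differences $e_k$ satisfy
$$\mathbb E\Big\|\sum_ke_k\Big\|_*^{P'}\le C\sum_k\mathbb E\|e_k\|_*^{P'}$$
(see [13]). For a fixed integer $L$, let $I_{k,L}$ be the indicator of the event (9), which depends only on $x^k$. Then
$$\mathbb E\|I_{k,L}d_k\|_*^{P'}\le(2L)^{P'}\,\mathbb ER_k^P.$$
By Lemma 2.3, the martingale $\sum_kI_{k,L}d_k$ converges in $L^{P'}$, and hence almost surely. This holds for every $L$, so the hypothesis implies that $\sum_kd_k$ converges almost surely in norm.

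Let $V\subseteq X^*$ be the annihilator of $Z-z$. The definition of $z$ gives $Jx^0-Jz\in V$. Testing against a countable dense subset of $Z$ shows that $a_\omega\in V$ a.e. Hence, almost surely, $Jx^k-Jz\in V$ for all $k$.

Fix a realization with all these properties and those of Lemma 2.3. For $m<n$,
$$\begin{aligned}D_f(z,x^n)&\le\langle Jx^n-Jz,x^n-z\rangle\\&=\langle Jx^m-Jz,x^n-z\rangle+\Big\langle\sum_{k=m}^{n-1}d_k,x^n-z\Big\rangle+\sum_{k=m}^{n-1}\int_\Omega\hat s(\omega,x^k)\rho(\omega,x^n)\,d\mu.\end{aligned}\tag{10}$$
If $R_n=0$ for some $n$, then $x^n\in Z$. The first line of (10) then gives $x^n=z$, and we are done. Otherwise, since $R_k\to0$, there are infinitely many $n$ with $R_n=\min_{k\le n}R_k$.

Fix $m$ so large that (9) holds for $k\ge m$, and let $n\to\infty$ through these indices. The first term in the second line of (10) tends to zero, because $Jx^m-Jz\in V$ and all weak accumulation points lie in $Z$. By Hölder's inequality, the last term is at most $L\sum_{k=m}^{n-1}R_k^{P-1}R_n\le L\sum_{k\ge m}R_k^P$. Since $D_f(z,x^n)$ is monotone,
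$$\lim_nD_f(z,x^n)\le C\sup_{n>m}\Big\|\sum_{k=m}^{n-1}d_k\Big\|_*+L\sum_{k\ge m}R_k^P.$$
The right side tends to zero as $m\to\infty$. Hence $x^n\to z$ in norm. □

**2.5.** Truncated steps satisfy (9) with $L=1$, which proves part (I) of the theorem. Part (II) follows from the next lemma.

**Lemma.** *If $P=2$ and (N1) or (N2) holds, then the exact steps satisfy the hypothesis of Lemma 2.4.*

**Proof.** We use the notation of Lemma 2.2, with $x=x^k$ and $\tau$ between $0$ and $s$.

Assume (N1). Changing the sign of the equation if necessary, let $b\ge\beta$. If $|\rho|\ge\beta/2$, the bound $|s|\le C$ suffices. Otherwise consider the convex, $1$-Lipschitz function $\psi(\tau)=\|Jx+\tau a\|_*$. We have
$$\psi^{r'-1}\psi'=\phi'+b\ge\beta/2 .$$
As $\psi\le C$ and $|\psi'|\le1$, this gives $\psi\ge c$ and $\psi'\ge c$. Let $\tau_1\le\tau_2$ be the numbers $0$ and $s$ in increasing order. Since $\psi'$ is nondecreasing,
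$$|\rho|=\phi'(\tau_2)-\phi'(\tau_1)\ge\psi'(\tau_1)\big(\psi(\tau_2)^{r'-1}-\psi(\tau_1)^{r'-1}\big)\ge c|s| .$$

Now assume (N2). Almost surely there is $\beta>0$ such that $\|ax^k\|_1\ge\beta$ for all $a\in\mathcal K$ and all large $k$. Indeed, otherwise compactness and weak lower semicontinuity would produce $a\in\mathcal K$ and a weak accumulation point $\bar x\in Z$ with $a\bar x=0$. By (8), $\|ax(\tau)\|_1\ge\beta/2$ whenever $|\tau|\le\tau_0:=c_0\beta/2$.

For such $\tau$, put $\xi=Jx(\tau)\neq0$ and $q=p/(p-1)\ge2$. Differentiation gives
$$\phi''(\tau)=\|\xi\|_q^{r'-q}\left[(q-1)\int|\xi|^{q-2}a^2+(r'-q)\|\xi\|_q^{-q}\Big(\int|\xi|^{q-2}\xi a\Big)^2\right].$$
By the Cauchy–Schwarz inequality, $\big(\int|\xi|^{q-1}|a|\big)^2\le\|\xi\|_q^q\int|\xi|^{q-2}a^2$. Also $|x(\tau)|=\|\xi\|_q^{r'-q}|\xi|^{q-1}$. Therefore
$$\phi''(\tau)\ge\big(\min(q,r')-1\big)\|\xi\|_q^{-r'}\|ax(\tau)\|_1^2\ge c\beta^2 .$$
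Thus $|\rho|\ge c\beta^2\min(|s|,\tau_0)$. Together with $|s|\le C$, this proves (9). □

## 3. FAILURE OF NORM CONVERGENCE IN $\ell^p$

**3.1.** In Theorem 2.1(II), one can drop neither the condition $P=2$ nor the requirement that (N1) or (N2) hold.

**Theorem.** *Let $X=\ell^p$, $1<p<\infty$, $r=p\ne2$, and use exact steps.*

*(I) There are a countable system (1) with a unique solution $z$ and a starting point for which the random method almost surely satisfies*
$$x^k\to z\ \text{ weakly},\qquad\inf_k\|x^k-z\|>0.\tag{11}$$
*If $p>2$, the averaged method also satisfies (11).*

*(II) If $p>2$, there are a uniquely solvable system satisfying (N1) and a starting point for which (11) holds almost surely for both methods.*

Projections onto many nearby lines can turn a vector through a right angle with little loss of norm. This familiar idea underlies the examples in [8] and [11]. The difficulty here is that we cannot choose the order of the projections, since every equation keeps its probability forever. We use the switches mentioned in Section 1 to impose the order.

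Throughout this section, the averaged method is considered only for $p>2$.

**3.2.** We first fix the parameters. Put
$$q=\frac p{p-1},\qquad Q=\max(q,2),\qquad\kappa=\min(p,2)-1,\qquad j(t)=|t|^{p-2}t.$$
The map $J$ acts coordinatewise by $j$. For $n\ge2$ let
$$N_n=\lceil n^{2/\kappa}\rceil,\qquad\delta_n=N_n^{-3},\qquad\Lambda_n=\delta_n^{-Q}.$$
Order the pairs $(n,l)$, $1\le l\le N_n$, lexicographically, and define
$$\nu_{n,l}=\prod_{(n',l')\le(n,l)}\Lambda_{n'}^{-4},\qquad T_{n,l}=\lceil\Lambda_n/\nu_{n,l}\rceil,\qquad\overline T_n=T_{n+1,N_{n+1}}.$$
With $A=2p^2(P+1)+3p$, set
$$u_n=\nu_{n,N_n}^{1/A},\quad w_n=u_n^{p/2},\quad\varepsilon_n=u_n^p,\quad\eta_n=u_n^{2p^2},\quad\gamma_n=\varepsilon_n^2u_n^{p-2}=u_n^{3p-2}.$$
The sequence $\log(1/u_n)$ is of order $nN_n\log n$, and its increments are of order $N_n\log n$. Consequently, as $n\to\infty$ and uniformly in $l$,
$$\begin{gathered}u_{n+1}=u_n^{1+o(1)},\qquad\nu_{n,l}=u_n^{A+o(1)},\qquad\overline T_n=u_n^{-A+o(1)},\\2^n\Lambda_n=u_n^{o(1)},\qquad e^{-\Lambda_n}=o(\eta_n).\end{gathered}\tag{12}$$
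In particular, any positive power of $u_n$ is eventually smaller than any fixed power of $\delta_n$.

Fix a large integer $n_0$. A *cell* is a triple $i=(m,n,l)$ with $n_0\le m\le n$ and $1\le l\le N_n$. We call $m$ its *chain* and $n$ its *stage*. The cells of a chain are ordered by $(n,l)$, and $i^-$ denotes the predecessor of $i$. Write $\nu_i=\nu_{n,l}$ and $T_i=T_{n,l}$, with $T_{i^-}=0$ for the first cell of a chain.

We label the coordinates of $\ell^p$ as follows:

- one coordinate $x_*$;
- the *carriers* $x_{m,n}$, for $n_0\le m\le n$;
- two *controls* $x_i',x_i''$ for each cell $i$.

The *plane* of the cell $i=(m,n,l)$ consists of the carriers $x_{m,n},x_{m,n+1}$. For $0\le l\le N_n$, let $v_{n,l}$ be the vector $(N_n-l,l)$ divided by its $p$-norm. Regard $v_i=v_{n,l}=(v^{(1)},v^{(2)})$ as a vector in the plane of $i$. The functional $h_i=(-v^{(2)},v^{(1)})$ on that plane annihilates $v_i$.

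Take $\chi_n=0$ for part (I) and $\chi_n=2^n$ for part (II). The system consists of the equation $\mathsf E_0:\ x_*=1$ and three equations for each cell:
$$\begin{array}{lll}\mathsf B_i:&\chi_n(x_*-1)+x_i'-x_i''=0,&\text{with probability }u_n;\\[2pt]\mathsf W_i:&\chi_n(x_*-1)+x_i'-x_i''+\varepsilon_n\langle h_i,x\rangle=0,&\text{with probability }\Lambda_n^2\nu_i/\gamma_n;\\[2pt]\mathsf S_i:&\chi_n(x_*-1)+x_i'+x_i''-2w_n=0,&\text{with probability }\nu_i.\end{array}\tag{13}$$
Here $\mathsf B_i$ balances the controls, $\mathsf W_i$ moves the carriers, and $\mathsf S_i$ switches the cell off. We leave these rows unnormalized, since exact projections do not depend on the scaling.

For part (II) we add further equations, which will later give a continuous kernel. Rescale each equation in (13) to the form $\langle a,x\rangle=1$. Its row then differs from the row of $\mathsf E_0$ by $O(2^{-n})$, in at most five coordinates. The *connectors* of the cell $i$ are the equations on the three segments joining $\mathsf E_0$ to its rescaled equations. We spread the probability $u_n^{2A}$ uniformly over them. All these equations have bounded rows and right side $1$, so (N1) holds.

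By (12), we can choose $n_0$ so that the probabilities assigned so far add up to at most $1/2$. The remainder goes to $\mathsf E_0$.

The unique solution $z$ has $z_*=1$, controls equal to $w_n$, and carriers equal to zero. The starting point has $x^0_*=1$, controls equal to $u_n$, $j(x^0_{m,m})=1/m$, and all other carriers zero. Both points belong to $\ell^p$.

Lemmas 2.2 and 2.3 apply. Thus the iterates stay in the bounded set $E$ and converge weakly to $z$, and a single projection changes $Jx$ by at most $C$ in norm. From now on, constants do not depend on the cell, and we omit the subscript $n$ when it is clear.

**3.3.** The *level* of a cell $i$ at a point $x$ is the number
$$g=j^{-1}\Big(\tfrac12\big(j(x_i')+j(x_i'')\big)\Big).$$
Only projections onto $\mathsf S_i$ and onto the connectors of $i$ can change it. We call the level *admissible* if
$$\tfrac14\min(u,w)\le g\le4\max(u,w).$$
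Admissible levels satisfy $g^{p-2}\le Cu^{p-2}$, whether $p>2$ or $p<2$. We call $x$ *balanced for $i$* if $x_*-1$ and the left side of $\mathsf B_i$ both have modulus at most $\eta$.

**Lemma.** *There is $\alpha>0$ such that the following holds for all cells $i$ of sufficiently large stage. Let $x\in E$ be balanced for $i$, with admissible level $g$.*

*(i) The projection of $x$ onto $\mathsf S_i$ has level in $[w/2,2w]$.*

*(ii) The projection onto $\mathsf W_i$ changes the carrier part of $Jx$ by*
$$-\varepsilon^2g^{p-2}\Big(\frac{p-1}2\langle h_i,x\rangle+O(u^\alpha)\Big)h_i .\tag{14}$$

**Proof.** The level lies between $x_i'$ and $x_i''$, and $|x_i'-x_i''|\le(1+\chi)\eta\le\varepsilon$. Moreover, $\varepsilon/g$ is bounded by a constant times a positive power of $u$.

(i) After a dual step $s$ along the row of $\mathsf S_i$, the left side of that equation becomes
$$G(s)=\chi\big(j^{-1}(j(x_*)+\chi s)-1\big)+j^{-1}(j(x_i')+s)+j^{-1}(j(x_i'')+s)-2w .$$
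This function is increasing. We evaluate it at $s_\pm=j(2^{\pm1}w)-j(g)$. First,
$$|j(x_i')-j(x_i'')|\le Cu^{p-2}(1+\chi)\eta=o(j(w)),$$
because $2p^2+p-2>p(p-1)/2$. Next, if $\chi\ne0$, then $p>2$ and $|s_\pm|\le Cu^{p-1}$. The first term of $G(s_\pm)$ is then $O(\chi\eta+\chi^2u^{p-1})$, which is $o(w)$ because $p-1>p/2$. Hence
$$G(s_+)=2w+o(w)>0,\qquad G(s_-)=-w+o(w)<0 .$$
The root of $G$ lies between $s_-$ and $s_+$, which proves (i).

(ii) The corresponding increasing function for $\mathsf W_i$ is
$$\begin{aligned}G(s)={}&\chi\big(j^{-1}(j(x_*)+\chi s)-1\big)+j^{-1}(j(x_i')+s)-j^{-1}(j(x_i'')-s)\\&+\varepsilon\langle h_i,J^*(Jx+s\varepsilon h_i)\rangle .\end{aligned}$$
We have $G(0)=\varepsilon\langle h_i,x\rangle+O(\eta)$. Put $s=\varepsilon g^{p-2}\tau$, with $\tau$ in a fixed bounded interval, and compare $G(s)$ with $G(0)$ term by term.

The first term changes by $O(\varepsilon\chi^2u^{p-2})$, and it is absent when $p<2$. On the relevant interval, the derivative of $j^{-1}$ is $(q-1)g^{2-p}(1+O(\varepsilon/g))$. The two control terms therefore change by $2(q-1)\varepsilon\tau(1+O(\varepsilon/g))$ in total. Finally, $|s\varepsilon|\le C\gamma$, so the last term changes by $O(\varepsilon\gamma^{\min(1,q-1)})$. By (12), for some $\alpha>0$,
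$$G(s)/\varepsilon=\langle h_i,x\rangle+2(q-1)\tau+O(u^\alpha).$$
The numbers $\langle h_i,x\rangle$ are bounded, so a sufficiently large fixed interval contains the root. This root is $\tau=-\frac{p-1}2\langle h_i,x\rangle+O(u^\alpha)$. The carrier part of $Jx$ changes by $s\varepsilon h_i$, which is (14). □

**3.4.** The *weight* of a set $F$ of equations during a set $I$ of times is $\sum_{k\in I}\mu_k(F)$. For the random method, this is the number of draws from $F$. The *exceptional weight* of a cell $i$ is the weight of its connectors, plus the weight of $\mathsf W_i$ and $\mathsf S_i$ at those times $k$ when $x^k$ is not balanced for $i$. Put
$$\vartheta=(p-2)^2/2>0,\qquad T_i^\circ=1/(\Lambda_n\nu_i).$$

**Lemma.** *Almost surely, every cell $i$ of sufficiently large stage $n$ has the following properties.*

*(a) Its exceptional weight during $[0,\overline T_n)$ is at most $\eta_n$.*

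*(b) The weight of $\mathsf W_i$ during $[T_{i^-},T_i^\circ)$ is at least $\Lambda_n/(2\gamma_n)$.*

*(c) In the random method, the first draw of $\mathsf S_i$ occurs in $[T_i^\circ,T_i)$.*

*(d) Summing over the later cells $i'$ of the same chain, with stages $n'$, we have*
$$\sum_{i'>i}\gamma_{n'}\sum_{k<T_i}\mu_k(\mathsf W_{i'})\le\delta_n.$$

*(e) The weight of $\mathsf W_i$ during $[0,\overline T_n)$ is at most $u_n^{-\vartheta/2}/\gamma_n$.*

**Proof.** We show that each property fails with probability $O(\delta_n)$. There are at most $nN_n$ cells of stage $n$, and $nN_n\delta_n\le n^{-3}$, so the Borel–Cantelli lemma then applies.

(a) The row of $\mathsf B_i$ has norm $O(2^n)$ and probability $u$, while $\mathsf E_0$ has probability at least $1/2$. Since $\mathbb E\sum_kR_k^P<\infty$, the expected number of times at which $x^k$ is not balanced for $i$ is at most $C2^{nP}u^{-1}\eta^{-P}$. The measure $\mu_k$ is independent of $x^k$, and $\mathsf W_i,\mathsf S_i$ have total probability $u^{A-3p+2+o(1)}$. Their expected exceptional weight is thus at most
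$$u^{A-3p+1-2p^2P+o(1)}=\eta\,u^{1+o(1)}.$$
The connectors contribute at most $u^{2A}\overline T_n=u^{A+o(1)}\le\eta u$. Markov's inequality bounds the failure probability by $u^{1+o(1)}$.

(b) We have $T_{i^-}\le\Lambda^{-3}/\nu_i+1=o(T_i^\circ)$. The weight in question therefore has mean $(1+o(1))\Lambda/\gamma$, and its variance does not exceed its mean. Chebyshev's inequality gives the bound $C\gamma/\Lambda$.

(c) The failure probability is at most $2/\Lambda+e^{-\Lambda}$.

(d) The mean of the sum is $T_i\sum_{i'>i}\Lambda_{n'}^2\nu_{i'}$. This is at most $(2\Lambda/\nu_i)\cdot2\Lambda^{-2}\nu_i=4/\Lambda\le4\delta^2$. Apply Markov's inequality.

(e) The mean weight is $\Lambda^2\nu_i\overline T_n/\gamma=u^{o(1)}/\gamma$. Apply Markov's inequality again. □

**3.5.** From now on we fix a realization for which Lemma 3.4 holds. The remaining argument is deterministic. We first check that the switches work.

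**Lemma.** *Let $i$ be a cell of sufficiently large stage $n$, and let $g^k$ be its level at $x^k$. Then $g^k$ is admissible for all $k\le\overline T_n$. Moreover,*
$$\varepsilon^2(g^k)^{p-2}\ge c\gamma\quad(k<T_i^\circ),\qquad\varepsilon^2(g^k)^{p-2}\le C\gamma u^\vartheta\quad(T_i\le k\le\overline T_n).\tag{15}$$

**Proof.** Let $\pi_k=\mu_k(\mathsf S_i)$ if $x^k$ is balanced for $i$, and $\pi_k=0$ otherwise. As long as $k<\overline T_n$ and the levels are admissible, Lemma 3.3(i) and property (a) give
$$j(g^{k+1})=(1-\pi_k)j(g^k)+\pi_k\sigma_k+e_k,$$
where $\sigma_k\in[j(w/2),j(2w)]$ and $\sum|e_k|\le C\eta$. With $\Theta_k=\prod_{k'<k}(1-\pi_{k'})$, it follows that
$$j(g^k)=\Theta_kj(u)+(1-\Theta_k)\bar\sigma_k+O(\eta),\qquad\bar\sigma_k\in[j(w/2),j(2w)].\tag{16}$$
Since $\eta=o(\min(j(u),j(w)))$, admissibility follows by induction.

Let $k<T_i^\circ$. In the random method, $\Theta_k=1$ by (c). In the averaged method, $\Theta_k\ge1-1/\Lambda$, and $2w\le u$ because $p>2$. In both cases (16) gives $g^k=(1+o(1))u$, which proves the first estimate.

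Let $k\ge T_i$. In the random method, $\Theta_k=0$ by (a) and (c). In the averaged method, $\Theta_k\le e^{\eta-\Lambda}=o(\eta)$ by (a) and (12). Hence $g^k\in[w/4,4w]$. The second estimate follows from $w^{p-2}=u^{p-2}u^\vartheta$. □

**3.6.** Fix a chain $m$ so large that the preceding lemmas apply to all its cells. We will enlarge $m$ further when needed. For a cell $i=(m,n,l)$, let $\zeta^k$ be the part of $Jx^k$ in the plane of $i$. The next lemma shows that, during $[T_{i^-},T_i)$, the carriers undergo almost exactly one Bregman projection onto the line $\mathbb Rv_i$.

**Lemma.** *Put $\lambda_i=\langle\zeta^{T_i},v_i\rangle$. Then*
$$\lambda_i=\langle\zeta^{T_{i^-}},v_i\rangle+O(\delta_n),\qquad\zeta^{T_i}=\lambda_iJv_i+O(\delta_n).\tag{17}$$

**Proof.** For $k\in[T_{i^-},T_i)$, split $\zeta^{k+1}-\zeta^k$ into two parts. The *main move* is the contribution of $\mathsf W_i$ if $x^k$ is balanced for $i$, and is zero otherwise. The rest is the *perturbation*.

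We claim that the norms of the perturbations add up to $O(\delta_n)$. Only cells of chain $m$ and of stages $n-1,n,n+1$ act on the plane of $i$. Since $T_i\le\overline T_{n-1}$, Lemmas 3.4 and 3.5 apply to them throughout our time interval. Their contributions are bounded as follows.

- Exceptional weights contribute at most $CN_{n+1}\eta_{n-1}$, by (a).
- The remaining contributions of later cells add up to at most $C\delta_n$, by (14) and (d).
- Earlier cells are switched off. By (14), (15) and (e), their remaining contributions add up to at most $CN_nu_{n-1}^{\vartheta/2}$.

Together with (12), this proves the claim.

The vectors $Jv_i$ and $h_i$ have bounded entries and determinant $1$. Write
$$\zeta^k=\lambda^kJv_i+\theta^kh_i,\qquad\lambda^k=\langle\zeta^k,v_i\rangle .$$
The perturbations change $\lambda^k$ and $\theta^k$ by amounts whose moduli add up to $O(\delta)$. The main moves do not change $\lambda^k$, which proves the first relation in (17).

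The vector $J^*(\lambda^kJv_i)$ is a multiple of $v_i$, so $h_i$ annihilates it. The analogue of (5) in the two dimensional space $\ell^q_2$ gives
$$\theta^k\langle h_i,x^k\rangle=\big\langle\zeta^k-\lambda^kJv_i,\;J^*\zeta^k-J^*(\lambda^kJv_i)\big\rangle\ge c|\theta^k|^Q.$$
By (14), a main move changes $\theta^k$ by at most $C\gamma\le\delta$. If $|\theta^k|\ge\delta$, the move is directed towards zero, because $u^\alpha=o(\delta^{Q-1})$. If, in addition, $k<T_i^\circ$ and $x^k$ is balanced, then by (15) the change is at least $c\gamma\delta^{Q-1}\mu_k(\mathsf W_i)$.

Suppose that $|\theta^k|\ge\delta$ throughout $[T_{i^-},T_i)$. By (a) and (b), the main moves would then decrease $|\theta^k|$ by at least $c\Lambda\delta^{Q-1}=c/\delta$ in total. This is impossible for large $m$, since $\theta^k$ is bounded and the perturbations add up to $O(\delta)$. So $|\theta^k|<\delta$ at some time in this interval. After the last such time, only one main move and the perturbations can increase $|\theta^k|$. Hence $|\theta^{T_i}|\le C\delta$, which is the second relation. □

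**3.7.** We now complete the proof of Theorem 3.1. For the first cell of the chain, put $\lambda_{i^-}=1/m$. For every cell $i=(m,n,l)$ we have, in the plane of $i$,
$$\zeta^{T_{i^-}}=\lambda_{i^-}Jv_{n,l-1}+O(\delta_n).\tag{18}$$
For the first cell this is the definition of $x^0$, and for $l>1$ it is (17) applied to $i^-$.

It remains to check (18) for $l=1$ and $n>m$. The first coordinate of $\zeta^{T_{i^-}}$ is then exactly $\lambda_{i^-}$. The second coordinate started at zero and has been changed only by cells of stages $n$ and $n+1$. It is $O(\delta_{n-1})=O(\delta_n)$, by (14), property (d) for $i^-$, and property (a) for those cells.

The function $j$ is $\kappa$-Hölder on $[-1,1]$, and $\|v_{n,l}-v_{n,l-1}\|\le C/N_n$. Therefore
$$0\le1-\langle Jv_{n,l-1},v_{n,l}\rangle=D_f(v_{n,l},v_{n,l-1})\le CN_n^{-1-\kappa}.$$
By (17) and (18),
$$\lambda_i=\langle Jv_{n,l-1},v_{n,l}\rangle\,\lambda_{i^-}+O(\delta_n).$$
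Since $N_n^{-\kappa}\le n^{-2}$ and $N_n\delta_n\le n^{-4}$, iteration gives
$$\lambda_i\ge\frac1m\Big(1-C\sum_{n\ge m}n^{-2}\Big)-C\sum_{n\ge m}n^{-4}\ge\frac1{2m}$$
for all cells of the chain, provided $m$ is large.

Take $l=N_n$. At time $T_{n,N_n}$ the carrier $x_{m,n+1}$ is at least $(2m)^{1-q}$, and this holds for every $n\ge m$. All carriers of $z$ vanish, so $x^k\not\to z$ in norm. The nonincreasing sequence $D_f(z,x^k)$ thus has a positive limit. Since $D_f(z,x)\le C\|x-z\|$ on $E$, (11) follows. □

## 4. APPLICABILITY IN LEBESGUE AND SOBOLEV SPACES

**4.1.** We return to (2), with $\mu$ the Lebesgue measure on $[0,1]$. As in Section 1, the rows $K(\omega,\cdot)$ are assumed to be nonzero elements of $X^*$ for almost all $\omega$. The equation is of Volterra type if the integration extends only over $[0,\omega]$. We say that a method *solves the equation in norm* if, from every starting point, its iterates almost surely converge in norm to a solution.

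**Theorem.** *Let $X=L^p[0,1]$, $1<p<\infty$, and $r=p$.*

*(I) With exact steps, the random method solves in norm every consistent equation (2) with continuous kernel and nowhere vanishing $b$ if and only if $p\le2$. The same is true of the averaged method.*

*(II) With exact steps, the random method solves in norm every consistent Volterra equation with $C^\infty$ kernel if and only if $p=2$.*

*(III) With truncated steps, both methods solve in norm every consistent equation (2).*

*In each negative case, there are an equation and a starting point for which (11) holds almost surely.*

**Proof.** Part (III) is Theorem 2.1(I). For $p=2$, exact and truncated steps coincide, which gives sufficiency in (II). In (I), the function $b$ is continuous and has no zeros, and the rows are bounded. So (N1) holds, and Theorem 2.1(II) gives sufficiency.

For necessity we transfer the examples of Section 3. To each coordinate $\iota$ attach a translated and dilated copy $\varphi_\iota$ of the bump $e^{-1/(1-t^2)}\mathbf 1_{(-1,1)}(t)$, normalized in $L^p$, in such a way that the supports are pairwise disjoint. The functions $J\varphi_\iota=\varphi_\iota^{p-1}$ are smooth. The maps
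$$Ux=\sum_\iota x_\iota\varphi_\iota,\qquad\widetilde U\xi=\sum_\iota\xi_\iota J\varphi_\iota$$
are linear isometries of $\ell^p$ into $X$ and of $\ell^q$ into $X^*$. They satisfy
$$JU=\widetilde UJ,\qquad\langle\widetilde U\xi,Ux\rangle=\langle\xi,x\rangle .\tag{19}$$
By (3) and (4), the system with rows $\widetilde Ua_\omega$, started at $Ux^0$, has the iterates $Ux^k$. It remains to arrange these rows into kernels.

*The Fredholm kernel.* Let $p>2$, and use the system of Theorem 3.1(II) with all right sides equal to $1$. Enumerate the coordinates by stage, and give the $d$-th one a support of length comparable to $d^{-2}$. The functions $J\varphi_\iota$ occurring at stage $n$ are then bounded by a polynomial in $n$. Hence the rows of stage $n$ tend uniformly to $J\varphi_*$ as $n\to\infty$.

To each equation in (13) assign an interval of values of $\omega$ whose length is its probability, and let $K(\omega,\cdot)$ be its row there. Flank this interval by two intervals of length $u_n^{2A}/6$, on which $K$ passes linearly to $J\varphi_*$. These flanks realize the connectors. Choose all the intervals with disjoint interiors, and put $K(\omega,\cdot)=J\varphi_*$ elsewhere.

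Then $K-J\varphi_*$ is a sum of continuous functions with nonoverlapping supports whose uniform norms tend to zero. So $K$ is continuous on $[0,1]^2$, and $b\equiv1$.

*The Volterra kernel.* Let $p\ne2$, and use the countable system of Theorem 3.1(I). Going from right to left in $(0,1)$, assign to the equations $e$ consecutive open intervals $I_e$ whose lengths are their probabilities. Every $I_e$ has a positive left endpoint. Since $\chi_n=0$, each coordinate occurs in only finitely many equations. We can therefore choose the disjoint supports so that $\varphi_\iota$ is supported to the left of every $I_e$ in whose equation $\iota$ occurs.

Let $a_e$ be the row of $e$, and let $\beta_e\ge0$ be a smooth function which is positive exactly on $I_e$. For sufficiently small $c_e>0$, the kernel
$$K(\omega,t)=\sum_ec_e\,\beta_e(\omega)\,(\widetilde Ua_e)(t)$$
belongs to $C^\infty([0,1]^2)$ and vanishes for $t\ge\omega$. With $b(\omega)=\langle K(\omega,\cdot),Uz\rangle$, it defines the required hyperplanes with the required probabilities. □

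**4.2.** Condition (N2) allows the data to change sign, for instance when the kernel is positive.

**Proposition.** *Let $X=L^p[0,1]$ with $p,r\in(1,2]$, and let (2) be consistent, with $K$ continuous and $b\not\equiv0$. Suppose that $K(\omega,t)\ne0$ for almost all $t$ whenever $b(\omega)=0$. Then both methods with exact steps solve (2) in norm.*

**Proof.** No row vanishes, so the normalized rows form a compact set. Let $x\in Z$. By continuity, $x$ satisfies (2) for every $\omega$. If $b(\omega)\ne0$, then clearly $K(\omega,\cdot)x\ne0$. If $b(\omega)=0$, the same conclusion follows from the hypothesis and from $x\ne0$. Thus (N2) holds. □

**4.3.** The same threshold occurs in Sobolev spaces. Let $G\subseteq\mathbb R^d$ be open and nonempty, and give $W^{m,p}(G)$ the norm $\big(\sum_{|\alpha|\le m}\|\partial^\alpha x\|_p^p\big)^{1/p}$.

**Proposition.** *Let $X=W^{m,p}(G)$, $1<p<\infty$, and $r=p$. With exact steps, each of the two methods solves in norm every consistent system (1) satisfying (N1) if and only if $p\le2$. With truncated steps, both solve in norm every consistent system (1).*

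**Proof.** The space $X$ is isometric to a closed subspace of a separable $L^p$ space, so Theorem 2.1 gives the positive statements. Normalized test functions $\varphi_\iota$ with disjoint supports satisfy (19) in $X$. Hence the example of Theorem 3.1(II) transfers to $X$ when $p>2$. □

**4.4.** We have not determined whether the averaged method with exact steps can fail for $p<2$ when neither (N1) nor (N2) holds. We also make no assertion about the deterministic average taken in $X$, as in [4], rather than in $X^*$.
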